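# A lower bound for penalty formulations of Nash equilibrium and a counterexample for projected gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yaji and Bhatnagar search for a Nash equilibrium by minimizing $f+C_1$, where $f$ penalizes correlation and $C_1$ is the sum of the squared violations of the coarse correlated equilibrium inequalities. They asked whether their projected gradient algorithm can converge to a partial optimum that is not an equilibrium. We show that it can, and that no other choice of $f$ removes the bad local minima.

Let $F$ be any nonnegative lower semicontinuous function that is independent of the payoffs and vanishes on product distributions. Then some $m\times m$ game with payoffs in $[0,1]$ has a local minimum of $F+C_1$ with regret $1-O(m^{-1/32})$. Uniform play already guarantees regret at most $1-1/m$. The bound allows any penalty weight, auxiliary variables in a compact set, and any rounding that does not read the payoffs.

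For the original objective we give an explicit family of symmetric games with strictly dominant actions. With step sizes at most the inverse Lipschitz constant and a uniformly random start, both players have regret at least $1-\varepsilon$ at every iterate, except with probability exponentially small in the number of actions.

## 1 Introduction

A distribution on action profiles comes from a Nash equilibrium exactly when it is both a product distribution and a coarse correlated equilibrium. The first condition does not involve the payoffs, and the second is linear. Yaji and Bhatnagar [1] penalized the two conditions separately and obtained a biconvex objective $f+C_1$ whose zeros are the Nash equilibria. They showed that its gradient vanishes only at its zeros and that projected gradient descent approaches its set of partial optima. All their experiments ended at an equilibrium. They left open whether this must happen.

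Other objectives have been studied. McKelvey [2] minimized the sum of the squared deviation gains over mixed strategies. This method is known not to be globally convergent [3], and Wang [4, Proposition B.4] gives a $2\times2$ game in which that function has a partial optimum with regret $1/4$. Tsaknakis and Spirakis [5] minimized the largest regret of a bimatrix game. Its stationary points have regret at most $1/2$, and an adjustment that uses the payoffs gives $0.3393$. Chen et al. [6] proved this constant tight for that algorithm, and Li and Li [7] have since reached about $0.31$ from the same stationary points. The examples in [4, 6] each concern one fixed objective.

In this paper we prove a lower bound for all objectives $F+C_1$ in which $F$ is independent of the payoffs. We assume only that $F$ is nonnegative and lower semicontinuous on a compact domain, and that it vanishes at one pure profile. For each such $F$, some $m\times m$ game with payoffs in $[0,1]$ has a local minimum with regret $1-O(m^{-1/32})$ (Theorem 4.1). Thus local optimality for such an objective certifies no constant regret below $1$. The class contains the objective $f+C_1$ with any weight, McKelvey's function on the mixed strategies, and mutual information plus $C_1$. We know of no earlier lower bound that covers this class.

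The game in Theorem 4.1 depends on $F$, and the basin of the local minimum may be small. For $f+C_1$ itself we give explicit games in which the algorithm of [1], with small step sizes, fails from all but an exponentially small fraction of the initial points (Theorem 5.1). This answers the question in [1]. We also show that the coarse penalty matters. For two players, the correlated equilibrium penalty of [1], with a small weight on $f$ and a rounding that ignores the payoffs, guarantees regret $3/4+\varepsilon$.

To prove the lower bound, we first minimize $F$ plus a fixed test function. We then build a game whose penalty $C_1$ touches the test function from above at the minimizer. Touching by test functions is a familiar device in variational analysis. The use of extra actions to impose linear constraints on a correlated distribution appears in Lehrer, Solan and Viossat [8]. The work here lies in making the contact exact while keeping the payoffs in $[0,1]$ and the regret near $1$.

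Section 2 fixes notation. Section 3 constructs the test functions and the games, and Section 4 proves the lower bound. Section 5 treats the projected gradient algorithm, and Section 6 the correlated equilibrium penalty. Section 7 lists what remains open.

## 2 Definitions and notations.

We work with two players; Section 4 explains the extension to more. A game is a pair $(R,S)$ of $m_1\times m_2$ payoff matrices, for the row and the column player respectively. Let $\Sigma$ be the set of pairs $\pi=(x,y)$ of mixed strategies. Let $\Sigma_C$ be the set of probability distributions $p=(p_{ab})$ on the cells of the matrix. The row and column marginals of $p$ are $r$ and $c$. Inner products and norms are Euclidean, also for matrices, and $h_+=\max\{h,0\}$.

The **gains** from deviating to row $i$ and to column $j$ are the linear forms
$$\rho_i(p)=\sum_{a,b}p_{ab}(R_{ib}-R_{ab}),\qquad \sigma_j(p)=\sum_{a,b}p_{ab}(S_{aj}-S_{ab}).$$
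The distribution $p$ is a **coarse correlated equilibrium** if no gain is positive. The **regret** of the row player at $\pi$ is $\max_i\rho_i(xy^T)$, and that of the column player is $\max_j\sigma_j(xy^T)$. Gains and regrets do not change when a constant is added to a column of $R$ or to a row of $S$.

The objective of [1] is $f+C_1$ on $\Sigma\times\Sigma_C$, where
$$f(\pi,p)=\|p-xc^T\|^2+\|p-ry^T\|^2,\qquad C_1(p)=\sum_i\rho_i(p)_+^2+\sum_j\sigma_j(p)_+^2 .$$
It is **biconvex**, that is, convex in each of $\pi$ and $p$ when the other is fixed. A **partial optimum** is a point that is optimal in each of the two variables when the other is fixed. Note that $f\le4$, since two probability vectors are at squared distance at most $2$.

A **formulation** for $m_1\times m_2$ games consists of the following data, none of which depends on the payoffs:

- a compact metric space $Z$ and a continuous map $p:Z\to\Sigma_C$;
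- an arbitrary output map $\pi:Z\to\Sigma$;
- a lower semicontinuous function $F:Z\to[0,\infty]$, with $F(z_0)=0$ for some $z_0$ such that $p(z_0)$ is a point mass.

Its **objective** in a given game is $F(z)+C_1(p(z))$.

Taking $Z=\Sigma\times\Sigma_C$ and $F=f/\lambda$ gives $f+\lambda C_1$ up to a positive factor. Taking $Z=\Sigma$, $p=xy^T$ and $F=0$ gives McKelvey's function on $\Sigma$. One may also take $Z=\Sigma_C$, with $F$ the mutual information and $\pi=(r,c)$. The space $Z$ may contain further variables, such as those of a semidefinite lifting.

## 3 Test functions and their properties.

In this section we define two test functions and show that each can be matched locally by the penalty $C_1$ of a suitable game. Throughout, $k$ is an integer larger than an absolute constant $k_0$, and
$$m_1,m_2\ge2k^{16},\qquad n=k^{14},\qquad M=k^5 .$$

Give each action a **type** in $\{0,1,\dots,k\}$. Each type $\ell\ge1$ has $n$ rows and $36n$ columns. All remaining actions have type $0$, so at least $k^2n$ rows have type $0$. We write $\bar a$ and $\bar b$ for the types of row $a$ and column $b$. We write $\bar c_\ell,\bar x_\ell,\bar y_\ell$ for the total masses that $c,x,y$ give to type $\ell$.

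A cell $(a,b)$ is **diagonal** if $\bar a=\bar b\ge1$. Let $O$ be the indicator matrix of the nondiagonal cells, and let $o(p)=\langle O,p\rangle$. The first test function is
$$\Psi(p)=2M\,o(p)+k^2\sum_{\ell=1}^k\big(\bar c_\ell-3/k\big)_+^2 .$$
The following lemma treats distributions that are nearly diagonal and have a heavy type.

**Lemma 3.1:** Let $p\in\Sigma_C$ and $\mu=1-\max_{\ell\ge1}\bar c_\ell$. Suppose that $1-\mu\ge6/k$ and $o(p)\le\mu/k^3$. Then for every $\pi\in\Sigma$ there is a game with payoffs in $[0,1]$ such that:

1. the row player has regret at least $1-5/k$ at $\pi$;
2. $C_1-\Psi$ has a local minimum on $\Sigma_C$ at $p$.

**Proof:** Write $o=o(p)$. Choose a type $s\ge1$ with $\bar c_s+\bar y_s\le2/k$, and a row $i_0$ of type $s$ with $r_{i_0}+x_{i_0}\le2/n$. Let $B=\{\ell\ge1:\bar c_\ell\ge3/k\}$. Then $s\notin B$ and $|B|\le k/3$.

Attach to each $\ell\in B$ its own set of $k^8$ rows of type $0$. Let $I$ consist of the attached rows and the rows of type $s$. Put
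$$u=k^{-7},\qquad H=1-1/k,\qquad \alpha=|I|u+H(1-\bar c_s).$$
Since $n\le|I|\le n+k^9$, we have $k^7\le\alpha\le2k^7$.

*The row player's payoffs.* Let $R=X/\alpha$, where
$$X_{ab}=\begin{cases}
\alpha H\,\mathbf 1[\bar b\ne s] & a=i_0,\\
0 & \bar a=s,\ a\ne i_0,\\
M\big(\mathbf 1[\bar b=\ell]/\bar c_\ell-1\big) & a\text{ attached to }\ell,\\
-M & a\notin I,\ \bar b=s,\\
\kappa-\tfrac M2\,O_{ab} & a\notin I,\ \bar b\ne s.
\end{cases}$$
On the columns of type $s$ we have $X=-MO$.

Choose $\kappa$ so that $\langle R,p\rangle=-u$. The cells containing $\kappa$ have $p$-mass at least $1-o-\bar c_s\ge1/2$. When $\kappa=0$, the matrix $X$ vanishes on the diagonal cells and is bounded in absolute value by $Mk/3$ outside row $i_0$. Hence
$$|\kappa|/2\le\alpha u+\alpha r_{i_0}+Mko/3\le3+k^3/3,$$
and so $|\kappa|\le k^3$. Therefore $X\ge-M$ everywhere and $|X_{ab}|\le Mk/3$ for $a\ne i_0$.

It follows that $|R_{ab}|\le1/k$ for $a\neq i_0$, and all entries of $R$ lie in $[-1/k,1-1/k]$. Against $y$, row $i_0$ earns $H(1-\bar y_s)\ge1-3/k$, while $x$ earns at most $1/k+x_{i_0}\le2/k$. This proves (1).

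By construction $\rho_i(p)=u$ for $i\in I\setminus\{i_0\}$, and $\rho_{i_0}(p)=u+H(1-\bar c_s)$. These gains sum to $\alpha$, and their squares sum to at most $3$. Thus, for every matrix $d$,
$$\sum_{i\in I}\rho_i(p)\rho_i(d)=\langle D,d\rangle,\qquad\text{where}\quad D_{ab}=\beta_b-X_{ab},\quad \beta_b=\sum_{i\in I}\rho_i(p)R_{ib}.\tag{1}$$
The contribution of the attached rows to $\beta_b$ is $k^6/\alpha$ times a number in $[-k/3,k/3]$. Hence $|\beta_b|\le2$. The number $\beta_b$ depends only on $\bar b$. Let $\beta^\circ$ be its value on type $s$.

*The column player's payoffs.* Half the gradient of $\Psi$ at $p$ is the matrix $G_{ab}=MO_{ab}+g_b$, where $g_b=k^2(\bar c_{\bar b}-3/k)$ if $\bar b\in B$ and $g_b=0$ otherwise. Since some type has mass at least $6/k$, we have $\langle G,p\rangle\ge18$. Define
$$Y_{ab}=G_{ab}-D_{ab}+\beta^\circ=MO_{ab}+X_{ab}+\zeta_b,\qquad \zeta_b=g_b-\beta_b+\beta^\circ .$$
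Then $|\zeta_b|\le2k^2$, and $Y$ vanishes on the columns of type $s$. Taking $d=p$ in (1) gives
$$v:=\langle Y,p\rangle\ge18-3-2\ge1 .$$

Let $S=-Y/(6\sqrt{nv})$. Since $|Y_{ab}|\le M+\alpha+2k^2\le3k^7$, the entries of $S$ lie in $[-1/2,1/2]$. Adding constants therefore moves both payoff matrices into $[0,1]$. The $36n$ columns of type $s$ together contribute $\langle Y,p'\rangle_+^2/v$ to $C_1(p')$, for every $p'$.

*The remaining gains are nonpositive at $p$.* Consider a row $i\notin I$ or a column $j$, of type $q\ne s$. Up to a positive factor, its gain is
$$\sum_{a,b}p_{ab}(X_{ib}-X_{ab})\qquad\text{or}\qquad\sum_{a,b}p_{ab}(Y_{ab}-Y_{aj}).$$
We bound the bracket cell by cell.

- On a diagonal cell of type $q$, both brackets are zero.
- On a diagonal cell of type outside $\{q,s\}$, they are $-M/2$ and $-M/2+\zeta_b-\zeta_j$.
- On a diagonal cell of type $s$, the first is $-M$ and the second is at most $-M-\zeta_j$.
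- On a nondiagonal cell, the first is at most $|\kappa|+M\le Mk$. If $a\ne i_0$, the second is at most $Mk$, because $|Y|\le Mk/2$ outside row $i_0$. If $a=i_0$, then $\bar b\ne s$ and the second equals $\zeta_b-\zeta_j\le Mk$.

The diagonal cells of type other than $q$ have mass at least $\mu-o$. Both sums are therefore at most $-\frac M4(\mu-o)+Mko$, which is nonpositive since $o\le\mu/k^3$. Consequently $C_1(p)=\sum_{i\in I}\rho_i(p)^2+v$.

*Comparison with $\Psi$.* Let $p+d\in\Sigma_C$ be close to $p$. The entries of $d$ sum to zero, and the gains of the rows in $I$ and of the columns of type $s$ remain positive. Discarding the other terms of $C_1(p+d)$ and using (1), we obtain
$$\begin{aligned}
C_1(p+d)&\ge\sum_{i\in I}\big(\rho_i(p)+\rho_i(d)\big)^2+\frac{(v+\langle Y,d\rangle)^2}{v}\\
&\ge C_1(p)+2\langle G,d\rangle+\sum_{i\in I}\rho_i(d)^2 .
\end{aligned}$$

Let $h=-\langle R,d\rangle$, and let $\bar d_\ell$ be the change in $\bar c_\ell$. Each of the $n-1$ zero rows has $\rho_i(d)=h$. A row attached to $\ell$ has $\rho_i(d)=h+M\bar d_\ell/(\alpha\bar c_\ell)$. Using $(h+h')^2\ge h'^2/2-h^2$ and $\bar c_\ell\le1$, we get
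$$\sum_{i\in I}\rho_i(d)^2\ge(n-1-k^9)h^2+\frac{k^8M^2}{2\alpha^2}\sum_{\ell\in B}\bar d_\ell^{\,2}\ge k^2\sum_{\ell\in B}\bar d_\ell^{\,2}.$$
On the other hand, the terms of $\Psi$ with $\ell\notin B$ vanish near $p$, so
$$\Psi(p+d)\le\Psi(p)+2\langle G,d\rangle+k^2\sum_{\ell\in B}\bar d_\ell^{\,2}.$$
This proves (2). ∎

When no type is heavy, the number $v$ above need not be positive, and we use a second test function. It has an extra real variable $u$, which decides how a penalty is shared between the two players. Let $W_{ab}=7/k^2$ if $\bar a=0$, and $W_{ab}=O_{ab}$ otherwise. Then $(7/k^2)O\le W\le O$. Define
$$\Phi(p,u)=n\Big[u_+^2+\sum_{\ell=1}^k\Big(u+\frac{\bar c_\ell-7/k}{k}\Big)_+^2+\big(\langle W,p\rangle-u\big)_+^2\Big].$$
The next lemma says that, near a point where $\Phi$ is not too large, $\Phi$ coincides with the penalty of a game.

**Lemma 3.2:** Let $p\in\Sigma_C$ and $u\in\mathbb R$ satisfy $\Phi(p,u)\le k^8$. Then for every $\pi\in\Sigma$ there are a game with payoffs in $[0,1]$ and a linear form $U$ with $U(p)=u$ such that:

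1. the row player has regret at least $1-22/\sqrt k$ at $\pi$;
2. $C_1(p')=\Phi(p',U(p'))$ for all $p'\in\Sigma_C$ near $p$.

**Proof:** Each expression whose positive part is squared in $\Phi$ is at most $k^{-3}$. It follows that
$$|u|\le k^{-3},\qquad\langle W,p\rangle\le2k^{-3},\qquad o(p)\le1/k,\qquad\bar c_\ell\le8/k\quad(0\le\ell\le k).$$
Choose $s\ge1$ with $\bar c_s+\bar x_s+\bar y_s\le3/k$. Then $u+(\bar c_s-7/k)/k<0$, so the term $\ell=s$ of $\Phi$ vanishes near $(p,u)$.

Among the rows of type $0$, choose $(k-1)n$ with total $x$-mass at most $1/k$. Attach $n$ of them to each $\ell\in\{1,\dots,k\}\setminus\{s\}$. Let $I$ consist of the attached rows and the rows of type $s$.

Call a diagonal cell of type $\ell$ *good* if $\ell\ne s$ and $\bar y_\ell\le1/\sqrt k$. At most $\sqrt k$ types fail the second condition. Hence the good cells have $p$-mass at least $1-9/\sqrt k$. Their mass under $xy^T$ is at most $1/\sqrt k$.

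Put $\delta=20/\sqrt k$ and define
$$R_{ab}=\begin{cases}
0&\bar a=s,\\
\big(\mathbf 1[\bar b=\ell]-7/k\big)/k& a\text{ attached to }\ell,\\
-W_{ab}&a\notin I,\ \bar b=s,\\
\kappa&(a,b)\text{ good},\\
\delta-1&\text{otherwise}.
\end{cases}$$
Let $U(p')=-\langle R,p'\rangle$, and choose $\kappa$ so that $U(p)=u$. All other entries of $R$ lie in $[-1,1]$, so
$$|\kappa|\le\frac{k^{-3}+9/\sqrt k}{1-9/\sqrt k}\le\delta .$$

On the columns of type $s$ we have $R=-W$, with entries in $[-1,0]$. On the other columns the entries lie in $[\delta-1,\delta]$. Let $Y=W+R$ and $S=-Y/6$, so that $|S_{ab}|\le1/3$. Adding a constant to each column of $R$ and a constant to $S$ moves all payoffs into $[0,1]$.

We have $R\le\delta$ everywhere. Also $R=\delta-1$ outside the rows in $I$, the columns of type $s$ and the good cells. These exceptional cells have $xy^T$-mass at most $4/k+1/\sqrt k\le2/\sqrt k$. Thus $x^TRy\le\delta-1+2/\sqrt k$, whereas a row of type $s$ earns $0$. This proves (1).

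At any $p'\in\Sigma_C$, with column marginal $c'$, the gains are as follows.

- Each of the $n$ rows of type $s$ has gain $U(p')$.
- Each of the $n$ rows attached to $\ell$ has gain $U(p')+(\bar c'_\ell-7/k)/k$.
- Each of the $36n$ columns of type $s$ has gain $(\langle W,p'\rangle-U(p'))/6$, because $Y$ vanishes on these columns.

These gains produce exactly the terms of $\Phi(p',U(p'))$ other than $\ell=s$. It remains to show that all other gains are strictly negative at $p$.

Let $i\notin I$ have type $q$. Row $i$ equals $\delta-1$ except on the columns of types $q$ and $s$, which have $c$-mass at most $11/k$. Hence
$$\rho_i(p)\le k^{-3}+\delta-1+11/k<0 .$$
Let column $j$ have type $q\ne s$. Then $Y_{aj}\ge\delta$ whenever $\bar a\notin\{0,q\}$. The other rows have $r$-mass at most $o(p)+\bar c_q\le9/k$, and on them $Y_{aj}\ge-1$. Hence
$$6\sigma_j(p)=\langle Y,p\rangle-\sum_ar_aY_{aj}\le k^{-3}-\delta(1-9/k)+9/k<0 .$$
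This proves (2). ∎

## 4 The lower bound for the optimization problems.

We now combine the two lemmas. The following theorem says that every formulation has a local minimum whose regret is close to the largest possible value.

**Theorem 4.1:** There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$ be an integer and let $m_1,m_2\ge2k^{16}$. For every formulation $(Z,p,\pi,F)$ for $m_1\times m_2$ games, there are a game with payoffs in $[0,1]$ and a point $z\in Z$ such that:

1. $F(z)<\infty$, and $z$ is a local minimum of $F+C_1\circ p$;
2. the row player has regret at least $1-22/\sqrt k$ at $\pi(z)$.

In particular, for $m\times m$ games the regret is $1-O(m^{-1/32})$, with an absolute implied constant.

**Proof:** Assign the types so that $p(z_0)$ is concentrated on a diagonal cell. By compactness and lower semicontinuity, $F+\Psi\circ p$ has a global minimizer $z_1$. Write $p_1=p(z_1)$, and let $1-\mu$ be the largest of its masses $\bar c_1,\dots,\bar c_k$. Comparison with $z_0$ gives
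$$F(z_1)+\Psi(p_1)\le k^2(1-3/k)^2.\tag{2}$$

Suppose first that $1-\mu\ge6/k$. By (2),
$$2M\,o(p_1)\le k^2\big[(1-3/k)^2-(1-\mu-3/k)^2\big]\le2k^2\mu ,$$
so $o(p_1)\le\mu/k^3$. Apply Lemma 3.1 to $p_1$ and $\pi(z_1)$. In the resulting game,
$$F+C_1\circ p=(F+\Psi\circ p)+(C_1-\Psi)\circ p .$$
The first summand has a global minimum at $z_1$. The second has a local minimum there, since the map $p$ is continuous. So $z=z_1$ has both required properties.

Suppose next that $1-\mu<6/k$. By (2), $F(z_1)\le k^2$ and $o(p_1)\le1/(2k^3)$. Therefore
$$F(z_1)+\Phi(p_1,0)\le k^2+n\,o(p_1)^2\le k^8 .$$
Since $\Phi(p',u)\ge nu^2$ for all $p'$ and $u$, the function $F(z)+\Phi(p(z),u)$ has a global minimizer $(z_2,u_2)$ on $Z\times\mathbb R$. Its minimum value is at most $k^8$, so Lemma 3.2 applies to $p(z_2)$, $u_2$ and $\pi(z_2)$. In the resulting game, every $z$ near $z_2$ satisfies
$$\begin{aligned}
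F(z)+C_1(p(z))&=F(z)+\Phi\big(p(z),U(p(z))\big)\\
&\ge F(z_2)+\Phi(p(z_2),u_2)=F(z_2)+C_1(p(z_2)).
\end{aligned}$$
So $z=z_2$ has both required properties. ∎

The theorem is sharp apart from the form of the error term. A formulation that always outputs the uniform strategies has regret at most $1-1/m$ in every $m\times m$ game with payoffs in $[0,1]$.

The theorem also holds for any number of players, provided two of them have at least $2k^{16}$ actions. Give the other players constant payoffs, and let the payoffs of these two depend only on their own two actions. Then $C_1$ depends only on the marginal of $p$ on those two players, and the theorem applies to that marginal.

There is no conflict with the invexity result in [1, Lemma 4.5]. That result concerns points where the full gradient is zero. At a constrained local minimum the gradient may be a nonzero normal vector.

## 5 The projected gradient descent algorithm and a counterexample.

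In this section $Z=\Sigma\times\Sigma_C$, and $\Pi$ is the Euclidean projection onto $Z$. Let $V$ be a function whose gradient is $L$-Lipschitz on $Z$. The algorithm is
$$z_{t+1}=\Pi\big(z_t-\gamma_t\nabla V(z_t)\big),\qquad 0<\gamma_t\le1/L,\qquad\sum_t\gamma_t=\infty.\tag{3}$$
For $V=f+C_1$ this is the algorithm of [1], with the usual upper bound on the steps. For example, $\gamma_t=1/(L(t+1))$ satisfies both (3) and the conditions in [1].

Write $V_t=V(z_t)$. The point $z_{t+1}$ minimizes over $Z$ the quadratic
$$V_t+\langle\nabla V(z_t),z-z_t\rangle+\frac{\|z-z_t\|^2}{2\gamma_t},$$
and this quadratic dominates $V$ on $Z$. This gives the standard inequality
$$V_{t+1}\le V_t+\langle\nabla V(z_t),z-z_t\rangle+\frac{\|z-z_t\|^2-\|z-z_{t+1}\|^2}{2\gamma_t}\qquad(z\in Z).\tag{4}$$
Taking $z=z_t$ and writing $\Delta_t=\|z_{t+1}-z_t\|$, we get
$$\Delta_t^2\le2\gamma_t(V_t-V_{t+1}).\tag{5}$$

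The following lemma is the known Łojasiewicz argument for descent methods [9]. We include a proof because our step sizes may tend to zero.

**Lemma 5.1:** Suppose that $V$ is also semialgebraic. Then the iterates (3) converge to a stationary point of $V$ on $Z$, which is a partial optimum if $V$ is biconvex. Moreover, the iterates remain in any given neighbourhood of a local minimum if they start sufficiently close to it.

**Proof:** Let $\omega(z)$ be the distance from $-\nabla V(z)$ to the normal cone of $Z$ at $z$. The optimality condition for the projection gives $\omega(z_{t+1})\le2\Delta_t/\gamma_t$.

We use the Łojasiewicz inequality of [10, Theorem 3.1], which by compactness takes the following form. For each real $v$ there are $\eta,K>0$ and $\vartheta\in[0,1)$ such that $(V(z)-v)^\vartheta\le K\omega(z)$ whenever $z\in Z$ and $v<V(z)<v+\eta$.

Put $v_t=V_t-v$, and suppose that $0\le v_{t+1}\le v_t<\eta$. If $v_{t+1}\le v_t/2$, then (5) gives $\Delta_t\le\sqrt{2v_t/L}$. Otherwise $(v_t/2)^\vartheta\le2K\Delta_t/\gamma_t$, and (5) gives $\Delta_t\le8K(v_t-v_{t+1})v_t^{-\vartheta}$. In both cases
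$$\Delta_t\le\varphi(v_t)-\varphi(v_{t+1}),\qquad\varphi(h)=K'(h^{1/2}+h^{1-\vartheta}),\tag{6}$$
for a constant $K'$ independent of $t$.

With $v=\lim V_t$, (6) shows that $\sum\Delta_t<\infty$, so the iterates converge. Since $\sum\gamma_t=\infty$, we have $\liminf\omega(z_t)=0$, and the limit is stationary. A stationary point of a biconvex function on a product of convex sets is a partial optimum.

Now let $z^*$ be a local minimum and $v=V(z^*)$. Choose a small $\delta>0$ such that $V\ge v$ within distance $2\delta$ of $z^*$. The update map is $2$-Lipschitz and fixes $z^*$. So $\|z_t-z^*\|\le\delta$ implies $v_{t+1}\ge0$. If $v_0<\eta$ and $\|z_0-z^*\|+\varphi(v_0)\le\delta$, induction with (6) gives $\|z_t-z^*\|\le\delta$ for all $t$. ∎

Regret is continuous in $\pi$, so Theorem 4.1 and Lemma 5.1 give the following.

**Corollary 5.1:** Let $k,m_1,m_2$ be as in Theorem 4.1. Let $F\ge0$ be a semialgebraic function on $\Sigma\times\Sigma_C$ with Lipschitz gradient, which is independent of the payoffs and vanishes when $p=xy^T$. Then there is a game with payoffs in $[0,1]$ for which (3), applied to $F+C_1$, converges from a nonempty relatively open set of initial points to limits with regret at least $1-23/\sqrt k$.

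For the original function $f$, the set of bad initial points can have nearly full measure. Let $\Gamma_m$ be the symmetric $m\times m$ game with $S=R^T$ and
$$R_{ab}=\begin{cases}1&a=1,\\ 1-1/m&a=b\ge2,\\ 0&\text{otherwise.}\end{cases}$$
Action $1$ is strictly dominant for both players. So $(1,1)$ is the only Nash equilibrium, and its point mass is the only coarse correlated equilibrium.

For the rest of this section $V=f+C_1$ in the game $\Gamma_m$. We write $w=(p_{11},\dots,p_{mm})$ and $o=1-\sum_aw_a$. The following estimates will separate the iterates from the equilibrium.

**Lemma 5.2:** At every $(\pi,p)\in\Sigma\times\Sigma_C$:

1. $C_1\ge o^2/2$;
2. $mf\ge2+\|\pi\|^2-12o-8\|w\|$;
3. $\sqrt f\ge(1-\|x\|)\|w\|-o$.

**Proof:** The gain $\rho_1$ is at least the off-diagonal mass outside row $1$. The gain $\sigma_1$ is at least the off-diagonal mass outside column $1$. Hence $\rho_1+\sigma_1\ge o$, which gives (1).

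Note that $\|r\|,\|c\|\le\|w\|+o$. Let $E=p-xc^T$ and $J=\mathrm{Id}-x\mathbf 1^T$. Then
$$\|J\|^2=m-2+m\|x\|^2,\qquad\langle E,J\rangle=1-o-\langle x,r+c\rangle+\|x\|^2 .$$
Therefore
$$m\|E\|^2\ge2\langle E,J\rangle-\|J\|^2/m\ge1+\|x\|^2-6o-4\|w\| .$$
Adding the same inequality for the column player gives (2).

The diagonal of $E$ has entries $w_a-x_ac_a$. Its norm is at least $\|w\|-\|x\|\|c\|$, which gives (3). ∎

**Theorem 5.1:** Let $0<\varepsilon<1$, and let $m$ be sufficiently large in terms of $\varepsilon$. Run (3) on $f+C_1$ in the game $\Gamma_m$, where $L\ge m$ is a Lipschitz constant of the gradient. Suppose that
$$\|\pi_0\|^2\le\varepsilon^2/48,\qquad\|p_0\|^2\le1/m.\tag{7}$$
Then both players have regret at least $1-\varepsilon$ at every iterate, and the iterates converge to a partial optimum with the same property. A uniformly random point of $\Sigma\times\Sigma_C$ satisfies (7) with probability $1-e^{-\Omega_\varepsilon(m)}$.

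**Proof:** Put $\theta=\varepsilon^2/48$. We show that $\|\pi_t\|^2\le12\theta$ for all $t$.

*The initial phase.* Let $p^*=\mathrm{Id}/m$. At $p^*$ only $\rho_1$ and $\sigma_1$ are positive, and both are at most $1/m$. The formula for $\|J\|^2$ in Lemma 5.2 then gives
$$V(\pi,p^*)\le(2+\|\pi\|^2)/m\le4/m\qquad(\pi\in\Sigma).$$
Let $d_t=\|p_t-p^*\|$. By (7), $d_0^2\le2/m$. Apply (4) with $z=(\pi_t,p^*)$ and use convexity in $p$. This gives
$$d_{t+1}^2+2\gamma_tV_{t+1}\le d_t^2+2\gamma_t(2+\|\pi_t\|^2)/m.\tag{8}$$

Let $N$ be the first index for which $T:=\sum_{t<N}\gamma_t\ge1/\theta$. Then $T\le1/\theta+1$. Summing (8) gives
$$d_t^2\le(2+8T)/m\quad(t\le N),\qquad\sum_{t<N}\gamma_tV_{t+1}\le(1+4T)/m .$$
We have $\rho_1\le1$ and $\rho_a\le c_a$ for $a\ge2$, and similarly for the column player. So $C_1\le4$ and $V\le8$. Since $V_t$ is nonincreasing and $\gamma_t\le1/m$, it follows that $\sum_{t<N}\gamma_tV_t\le(9+4T)/m$.

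Next, $\nabla_xV=-2(p-xc^T)c$, and similarly for $y$. Hence $\|\nabla_\pi V\|\le2\sqrt V$. By the Cauchy–Schwarz inequality,
$$\|\pi_t-\pi_0\|\le2\sqrt{T(9+4T)/m}\qquad(t\le N).$$
For large $m$ we conclude that $\|\pi_t\|^2\le2\theta$ for all $t\le N$, and that $\|w_N\|\le\|p_N\|\le\theta$. Summing (8) once more gives $TV_N\le1/m+T(2+2\theta)/m$. Therefore
$$V_t\le(2+3\theta)/m\le3/m\qquad(t\ge N).\tag{9}$$

*The later iterates.* Let $t\ge N$ and suppose that $\|w_t\|\le\theta$. By (9) and Lemma 5.2(1), $o_t\le\sqrt{6/m}$. By Lemma 5.2(2), for large $m$,
$$\|\pi_t\|^2\le11\theta+12o_t\le12\theta\le1/4 .$$
Lemma 5.2(3) now gives $\|w_t\|\le2(\sqrt{3/m}+\sqrt{6/m})\le9/\sqrt m$. By (5) and (9), $\Delta_t\le\sqrt{6/m}$. Hence $\|w_{t+1}\|\le12/\sqrt m\le\theta$, and the induction continues.

Thus $\|\pi_t\|\le\varepsilon/2$ for every $t$. The row player's regret is
$$1-x_t^TRy_t\ge1-\|x_t\|-\|x_t\|\|y_t\|\ge1-\varepsilon,$$
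and the same bound holds for the column player. Convergence to a partial optimum follows from Lemma 5.1.

*The probability of (7).* The squared norm of a probability vector is at most its largest coordinate. A coordinate of a uniform point of a simplex with $q$ vertices exceeds $h$ with probability $(1-h)^{q-1}$. So (7) fails with probability at most
$$2m(1-\theta/2)^{m-1}+m^2(1-1/m)^{m^2-1}=e^{-\Omega_\varepsilon(m)}.\qquad∎$$

## 6 The correlated equilibrium penalty.

Yaji and Bhatnagar also consider the convex penalty
$$C_2(p)=\sum_{a,i}\Big(\sum_bp_{ab}(R_{ib}-R_{ab})\Big)_+^2+\sum_{b,j}\Big(\sum_ap_{ab}(S_{aj}-S_{ab})\Big)_+^2,$$
whose zeros are the correlated equilibria. The following proposition shows that Theorem 4.1 is false for two players if $C_2$ replaces $C_1$. Its proof adapts the equal-mixture argument of Kontogiannis, Panagopoulou and Spirakis [11].

Given $p$, choose a row $a$ maximizing $r_a$ and a column $b$ maximizing $c_b$. Let $\mathbf e_a,\mathbf e_b$ be these pure strategies. Let $y^a$ be the conditional distribution of the column given row $a$, and $x^b$ that of the row given column $b$. Define
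$$\hat\pi(p)=\Big(\frac{\mathbf e_a+x^b}{2},\ \frac{\mathbf e_b+y^a}{2}\Big).$$
This map does not depend on the payoffs.

**Proposition 6.1:** Consider an $m\times m$ game with payoffs in $[0,1]$, and let $\eta>0$. If $(\pi,p)$ is a partial optimum of $\eta f+C_2$, and in particular if it is a local minimum, then both regrets at $\hat\pi(p)$ are at most $3/4+m\sqrt\eta/2$.

**Proof:** Comparing $p$ with a correlated equilibrium and using $f\le4$ gives $C_2(p)\le4\eta$. Since $r_a\ge1/m$, we have $(Ry^a)_i-(Ry^a)_a\le2m\sqrt\eta$ for every row $i$.

The gain from deviating to $i$ at $\hat\pi(p)$ is the average of the gains at four profiles. The gain at $(\mathbf e_a,y^a)$ is at most $2m\sqrt\eta$, and the other three are at most $1$. The argument for the column player is the same. ∎

## 7 Summary and directions for future work.

For the coarse correlated equilibrium penalty $C_1$, no formulation in the sense of Section 2 has a constant regret guarantee below $1$ at all its local minima. To obtain such a guarantee from local optimality alone, one must change $C_1$, or use the payoffs in the other term, in the feasible set or in the rounding. For the original objective, projected gradient descent with small steps can fail from nearly every initial point, even when both players have strictly dominant actions.

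Several questions remain. We have not optimized the exponent $1/32$, and the best error term lies between the orders $m^{-1}$ and $m^{-1/32}$. We do not know whether every smooth $F$ has a game in which the bad basin has nearly full measure, or whether $3/4$ is the best constant for $C_2$. Our results also do not cover the second optimization problem of [1], whose incentive penalty depends on both $\pi$ and $p$.
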